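# A short convergence proof for a corrected regional division and reduction algorithm for sums of linear fractional functions

Claude

*Autonomous unpublished manuscript*

**Abstract**

Shen and Lu proposed a division and reduction algorithm for minimizing a sum of linear ratios with positive denominators over a nonempty compact polyhedron. Their main theorem asserts finite termination at an $(\varepsilon,\eta)$-optimal solution of an equivalent problem (P). After correcting several misprints in the algorithm, we prove termination by a short count that uses no limits and gives an explicit iteration bound. The output is $\varepsilon$-feasible, and its value is less than the minimum of (P) plus $\eta$. The published definition of $(\varepsilon,\eta)$-optimality demands more, and an example shows that the published stopping test does not achieve it. We prove that this stronger conclusion holds once $\eta$ is halved and the zero in the stopping test is replaced by an explicit constant.

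**Keywords:** Global optimization; Sum of linear ratios; Branch and bound; Finite termination

## 1 Introduction

This paper concerns the problem

$$(\mathrm{FP}):\quad \min\ \sum_{i=1}^{N}\frac{c_i^\top y+c_{0i}}{d_i^\top y+d_{0i}}\quad\text{s.t.}\quad y\in\bar D=\{y\in R^n\mid Ay\le b,\ y\ge 0\},$$

where $A$ has $m$ rows and $\bar D$ is nonempty and compact. As in Shen and Lu [1], all numerators and denominators are taken to be positive on $\bar D$. This can be arranged, up to an additive constant in the objective, whenever no denominator vanishes on $\bar D$.

Shen and Lu convert (FP) into a problem (P) whose constraints are differences of increasing functions, and solve (P) by deleting, dividing and reducing boxes. Their main result [1, Theorem 4.1] states that the algorithm stops after finitely many iterations, and either returns an $(\varepsilon,\eta)$-optimal solution of (P) or shows that (P) is infeasible. The proof draws on separate theorems about the operations, and then passes to the limit along boxes that shrink to a point.

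The method belongs to the successive incumbent transcending scheme of Tuy [2, 3]; see also Matthiesen and Jorswieck [4]. Its reduction is of the kind developed by Tuy, Al-Khayyal and Thach [5]. Convergence of such methods is commonly proved with nested sequences of boxes, as in Matthiesen et al. [6]. Explicit bounds are also known for related methods. Zhang et al. [7] use the fact that small cells need not be divided, and Rashwan [8] counts the nodes of the search tree of a polyblock algorithm. We use both of these standard ideas. They do not apply directly here, because the adaptive division of [1] may cut arbitrarily close to a face and leave a box almost unchanged.

Our proof rests on two observations. First, the algorithm already tests the lower corner of every box, and this alone forces each selected box to have a long edge. Second, the adaptive division is an exact bisection unless the best value has dropped since the box was reduced, and that value drops only a bounded number of times. Hence the search tree has bounded depth. We need neither an exhaustiveness theorem nor convergence of the lower bounds, and we use no result of [1].

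The theorem of [1] cannot be proved exactly as printed. Apart from misprints (Remark 4.1), its definition of $(\varepsilon,\eta)$-optimality compares the output with all $\varepsilon$-feasible points, whereas its stopping test controls only the feasible ones. We therefore allow a threshold $\theta\in[0,\varepsilon)$ in that test, with $\theta=0$ the published choice. For the corrected algorithm in exact arithmetic, we prove the following.

- For every such $\theta$, the algorithm terminates. Its output is $\varepsilon$-feasible and is $\eta$-optimal against all points that violate the constraints by at most $\theta$ (Theorem 4.1).
- With an explicit $\theta$, and with $\eta/2$ in place of $\eta$, the output is $(\varepsilon,\eta)$-optimal in the full sense of [1] (Theorem 4.2).
- With $\theta=0$, that full conclusion can fail (Example 5.1).

Section 2 recalls problem (P), and Sect. 3 describes the operations. Section 4 contains the algorithm and both theorems. The example is in Sect. 5, and Sect. 6 concludes.

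## 2 Equivalent problem

Let $y_j^l$ and $y_j^u$ be the minimum and maximum of $y_j$ on $\bar D$. Let $L_i$ and $U_i$ be the minimum and maximum of $1/(d_i^\top y+d_{0i})$ on $\bar D$. For $y\in[y^l,y^u]$ and $w\in[L,U]$, the function $h_i(y,w)=w_i(c_i^\top y+c_{0i})$ takes values in $[h_i^l,h_i^u]$, where

$$h_i^l=\sum_{j=1}^n\min\{c_{ij}L_iy_j^l,\ c_{ij}U_iy_j^u\}+\min\{c_{0i}L_i,\ c_{0i}U_i\}$$

and $h_i^u$ is the same expression with maxima. Put $x_0^l=\sum_ih_i^l$, $x_0^u=\sum_ih_i^u$ and $\Delta=x_0^u-x_0^l$. The variable $x=(x_0,y,w)$ ranges over

$$D^0=[x^l,x^u]=[x_0^l,x_0^u]\times[y^l,y^u]\times[L,U]\subset R^{n+N+1}.$$

Define

$$\begin{aligned}
G_0(x)&=\textstyle\sum_{i=1}^N h_i(y,w)-x_0,\\
G_i(x)&=1-w_i(d_i^\top y+d_{0i}),&& i=1,\dots,N,\\
G_{N+r}(x)&=(Ay-b)_r,&& r=1,\dots,m,
\end{aligned}$$

and $\bar F=\max_kG_k$. The problem treated in [1] is

$$(\mathrm P):\quad \min\{x_0\mid \bar F(x)\le0,\ x\in D^0\}.$$

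For fixed $y\in\bar D$, the least feasible $x_0$ is the objective value of (FP) at $y$, so the two problems are equivalent.

Write $G_k=G_k^+-G_k^-$, where $-G_k^-$ collects the nonconstant monomials with negative coefficients. Both parts are nondecreasing on $D^0$, since $y,w\ge0$ and $x_0$ occurs only linearly. For $u,v\in D^0$ set

$$\ell(u,v)=\max_k\{G_k^+(u)-G_k^-(v)\}.$$

Only two properties of $\ell$ are needed. The first follows from monotonicity:

$$\ell(u,v)\le\bar F(x)\qquad\text{whenever } u\le x\le v.\tag{2.1}$$

For the second, let $\Lambda=\max_k\sum_i\partial_iG_k^-(x^u)$, so that $\Lambda\ge1$. The partial derivatives of $G_k^-$ are nonnegative and nondecreasing on $D^0$. Thus, if $[p,q]\subseteq D^0$ has longest edge $\omega$, then $G_k^-(q)-G_k^-(p)\le\Lambda\omega$, and so

$$\bar F(p)\le\ell(p,q)+\Lambda\omega.\tag{2.2}$$

## 3 Essential operations

**Definition 3.1** ([1, Definition 3.1]) The points of $D_\varepsilon=\{x\in D^0\mid\bar F(x)<\varepsilon\}$ are called *$\varepsilon$-feasible*. A point $x^*\in D_\varepsilon$ is *$(\varepsilon,\eta)$-optimal* if $x_0^*\le x_0+\eta$ for every $x\in D_\varepsilon$.

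Fix $\varepsilon,\eta>0$. The algorithm maintains a value $V$. To *record* a point $s$ means to set $x^*=s$ and $V=s_0$. This will be done only when $s\in D_\varepsilon$ and $s_0\le V-\eta$, so each recording lowers $V$ by at least $\eta$.

Call $x\in D^0$ a *candidate* if $\bar F(x)\le\varepsilon$ and $x_0\le V-\eta$. The set of candidates can only shrink during a run.

### 3.1 Deleting operation

A box $[p,q]\subseteq D^0$ is tested as follows.

(a) If $p_0>V-\eta$ or $\ell(p,q)>\varepsilon$, delete the box.

(b) Otherwise, if $\bar F(p)<\varepsilon$, record $p$ and delete the box.

In the remaining case the box *passes*.

### 3.2 Adaptive division

For a box $[p,q]$ with $p_0\le V-\eta$, define $\alpha\in[0,1]$ by

$$\alpha=\begin{cases}(q_0-V+\eta)/(q_0-p_0),&q_0>V-\eta,\\0,&q_0\le V-\eta.\end{cases}$$

Choose a longest edge $[p_j,q_j]$, and cut the box into two closed boxes at

$$x_j=p_j+\tfrac12(1-\alpha)(q_j-p_j).$$

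When $\alpha=0$, this halves the edge.

### 3.3 Reduction operation

Let $u[i,z]$ denote the vector $u$ with its $i$th coordinate replaced by $z$. To reduce $[p,q]$, first test it as in Sect. 3.1. If it passes, compute for every $i$

$$\hat p_i=\min\{z\in[p_i,q_i]\mid\ell(p,q[i,z])\le\varepsilon\}.\tag{3.1}$$

Next test $[\hat p,q]$. If it also passes, compute for every $i$

$$\hat q_i=\max\{z\in[\hat p_i,q_i]\mid\ell(\hat p[i,z],q)\le\varepsilon\},\tag{3.2}$$

and then replace $\hat q_0$ by $\min\{\hat q_0,V-\eta\}$. The result $[\hat p,\hat q]$ is the *reduced box*.

The sets in (3.1) and (3.2) are closed. They contain $q_i$ and $\hat p_i$, respectively, because the tests were passed. These formulas are Rules (i) and (ii) of [1], written in terms of the new endpoints.

**Lemma 3.1** *Deleting and reduction never remove a point that is still a candidate after the operation. At the end of its reduction, a reduced box $[\hat p,\hat q]$ satisfies*

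$$\bar F(\hat p)\ge\varepsilon,\qquad \hat q_0\le V-\eta.\tag{3.3}$$

*Proof* Let $x$ be such a point. A box $[u,v]$ containing $x$ is not deleted by (a), since $u_0\le x_0\le V-\eta$ and $\ell(u,v)\le\varepsilon$ by (2.1). It is not deleted by (b), since that would give $V=u_0\le x_0$.

Now let $x\in[p,q]$. Applying (2.1) to $p\le x\le q[i,x_i]$ shows that $z=x_i$ is admissible in (3.1), so $\hat p\le x$. Applying it to $\hat p[i,x_i]\le x\le q$ shows that $z=x_i$ is admissible in (3.2). Together with $x_0\le V-\eta$, this gives $x\le\hat q$.

Finally, (3.3) holds because $[\hat p,q]$ passed its test and $\hat q_0$ was capped at $V-\eta$. □

## 4 Algorithm and its convergence

**Algorithm statement** The parameters are $\varepsilon,\eta>0$ and $\theta\in[0,\varepsilon)$.

**Step (0)** If a feasible point is known, take it as $x^*$ and set $V=x_0^*$. Otherwise leave $x^*$ undefined and set $V=x_0^u+\eta$. Let $\mathcal M=\{D^0\}$ and $\mathcal N=\emptyset$.

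**Step (1)** Remove the boxes from $\mathcal M$ one at a time and reduce them. Give each reduced box $[p,q]$ the bound $\mathrm{LB}=\ell(p,q)$, and add it to $\mathcal N$ unless $\mathrm{LB}>\varepsilon$.

**Step (2)** Apply the deleting operation to every box in $\mathcal N$.

**Step (3)** If no box in $\mathcal N$ has $\mathrm{LB}\le\theta$, stop. Otherwise *select* a box $[p,q]$ with least $\mathrm{LB}$ and remove it from $\mathcal N$.

**Step (4)** If $q_0>V-\eta$, let $s=q-\alpha(q-p)$. Otherwise let $s=p$ or $s=(p+q)/2$. Record $s$ if $\bar F(s)<\varepsilon$.

**Step (5)** If now $p_0>V-\eta$, delete the selected box. Otherwise divide it and put the two parts in $\mathcal M$. Return to Step (1).

By (3.3), Step (2) records nothing. Hence the selected box has $p_0\le V-\eta$ at the start of Step (4), and the trial point satisfies $s\in[p,q]$ and $s_0\le V-\eta$, as required for recording.

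**Remark 4.1** For $\theta=0$ this is the algorithm of [1] with the following corrections. Each is indicated by another passage of that paper, and the numbers in this remark refer to [1].

1. The term $x_0$ is included in $G_0^-$, as in problem (FP2).
2. The point $\hat q$ follows formula (3.8), rather than the statement of Theorem 3.5. The cap $V-\eta$ acts on coordinate $0$ only, as in (3.10), and it also acts when $\hat p_0=V-\eta$.
3. The default initial value is $x_0^u+\eta$, as in Theorem 3.1(ii), rather than $x_0^u$.
4. The trial point is $q-\alpha(q-p)$, as in the proof of Theorem 3.2, rather than $p+\alpha(q-p)$.
5. A box with $p_0>V-\eta$ is not divided, in accordance with assumption (3.1).

We read Step (1)(b) of [1] as case (i) of its Theorem 3.4, and we keep a box when $\ell(p,q)=\varepsilon$, a case left open there. The bound of its Theorem 3.2 equals $\ell(p,q)$ when the algorithm computes it, because $\alpha=0$ immediately after a reduction.

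Let $W$ be the longest edge of $D^0$, and let $B$ be the least nonnegative integer with $2^{-B}\Lambda W<\varepsilon-\theta$. Put

$$K=\lfloor\Delta/\eta\rfloor+1,\qquad H=K+(n+N+1)B.$$

**Theorem 4.1** *For $\varepsilon,\eta>0$ and $0\le\theta<\varepsilon$, the above algorithm stops within $2^H$ iterations. If $x^*$ is then undefined, problem* (P) *is infeasible. Otherwise $x^*\in D_\varepsilon$ and*

$$x_0^*<x_0+\eta\qquad\text{for all }x\in D^0\text{ with }\bar F(x)\le\theta.\tag{4.1}$$

*Proof* A selected box has $\bar F(p)\ge\varepsilon$ by (3.3), and $\ell(p,q)\le\theta$ by Step (3). By (2.2), its longest edge satisfies

$$\omega\ge(\varepsilon-\theta)/\Lambda>2^{-B}W.\tag{4.2}$$

The selected boxes form a binary tree, in which the parent of a box is the one whose division produced it. Consider a path from the root. For each box on the path, look at the period from the end of its reduction to Step (5) of the iteration that selects it. These periods are disjoint, and there are two cases.

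- *A point is recorded during the period.* This happens for at most $K$ boxes, because $V$ stays in $[x_0^l,x_0^u+\eta]$ and each recording lowers it by at least $\eta$.
- *No point is recorded.* Then $q_0\le V-\eta$ still holds by (3.3), so $\alpha=0$ and a longest edge is halved. Edges never grow along the path, so by (4.2) each coordinate is halved at most $B$ times.

Thus every path has at most $H$ boxes, and the tree has at most $2^H-1$. Each iteration except the last selects a box, which proves the iteration bound.

By Lemma 3.1, every candidate lies in a box of $\mathcal N$ whenever Step (3) is reached. Indeed, division loses no point, and the direct deletions in Steps (1) and (5) are instances of rule (a). At termination, (2.1) therefore gives $\bar F>\theta$ at every candidate. So every $x\in D^0$ with $\bar F(x)\le\theta$ has $x_0>V-\eta$.

If $x^*$ is undefined, then $V-\eta=x_0^u$, so no such $x$ exists and (P) is infeasible. Otherwise $x^*\in D_\varepsilon$ and $V=x_0^*$, which gives (4.1). □

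For $\theta=0$, inequality (4.1) says that $x_0^*$ is less than the minimum of (P) plus $\eta$. To meet Definition 3.1, it remains to choose $\theta$ close enough to $\varepsilon$. We do this by linearizing the denominator constraints in the variables $(y,1/w)$, a device in the spirit of Charnes and Cooper [9].

**Theorem 4.2** *Given $\varepsilon,\eta>0$, set*

$$\rho=\max_i\frac{U_i}{L_i},\qquad\lambda=\frac{\eta}{\eta+2\rho(\Delta+\varepsilon)},\qquad\theta=\Big(1-\frac\lambda\rho\Big)\varepsilon.$$

*With parameters $\varepsilon$, $\eta/2$ and $\theta$, the above algorithm stops after finitely many iterations and returns an $(\varepsilon,\eta)$-optimal solution of* (P) *in the sense of Definition* 3.1.

*Proof* Take $\tilde y\in\bar D$ and $\tilde w_i=1/(d_i^\top\tilde y+d_{0i})$. The point $(x_0^u,\tilde y,\tilde w)$ is feasible, so by Theorem 4.1 the algorithm returns some $x^*\in D_\varepsilon$.

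Given $x=(x_0,y,w)\in D_\varepsilon$, define $x'=(x_0',y',w')\in D^0$ by

$$x_0'=\min\{x_0^u,\ x_0+\eta/2\},\qquad y'=(1-\lambda)y+\lambda\tilde y,\qquad\frac1{w_i'}=\frac{1-\lambda}{w_i}+\frac\lambda{\tilde w_i}.$$

It suffices to show that $\bar F(x')\le\theta$, since (4.1) then gives $x_0^*<x_0'+\eta/2\le x_0+\eta$.

Put $\mu_i=\lambda w_i'/\tilde w_i$. Then $\lambda/\rho\le\mu_i\le\lambda\rho$ and $1-\mu_i=(1-\lambda)w_i'/w_i>0$. Hence every affine function $a$ satisfies

$$w_i'\,a(y')=(1-\mu_i)\,w_i\,a(y)+\mu_i\,\tilde w_i\,a(\tilde y).$$

Taking $a$ to be the $i$th denominator gives $G_i(x')=(1-\mu_i)G_i(x)\le\theta$. Also $G_{N+r}(x')\le(1-\lambda)\varepsilon\le\theta$, since $\rho\ge1$.

Taking $a$ to be the $i$th numerator gives $h_i(y',w')\le h_i(y,w)+\lambda\rho(h_i^u-h_i^l)$. We sum over $i$ and use $G_0(x)<\varepsilon\le\theta+\lambda\rho\varepsilon$ to obtain

$$\sum_ih_i(y',w')<x_0+\theta+\lambda\rho(\Delta+\varepsilon)\le x_0+\eta/2+\theta.$$

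The left side is also at most $x_0^u$. Therefore $G_0(x')\le\theta$. □

## 5 Numerical example

The following run, which can be checked by hand, shows that the published test $\theta=0$ does not guarantee Definition 3.1.

**Example 5.1** Consider

$$\min\ \frac{y+1}{1}+\frac{11-y}{1}\quad\text{s.t.}\quad 0\le y\le10,$$

with $\varepsilon=7$, $\eta=6$ and $\theta=0$. Since $w_1=w_2=1$ on $D^0$, we keep only the coordinates $(x_0,x_1)=(x_0,y)$. Then $D^0=[2,22]\times[0,10]$, and

$$\ell(u,v)=\max\{0,\ 12+u_1-v_1-v_0\},\qquad\bar F(x)=\max\{0,\ 12-x_0\}.$$

Start from the feasible point $x^*=(12,0)$, so that $V-\eta=6$. Every lower corner below has $p_0=2$ and $\bar F(p)=10$, and is therefore not recorded.

In the first iteration, all the values $\ell(p,q[i,p_i])$ and $\ell(p[i,q_i],q)$ are $0$. The reduction only imposes the cap, giving $[2,6]\times[0,10]$ with $\mathrm{LB}=0$. This box is selected. The two possible trial points have $\bar F=10$ and $\bar F=8$, so neither is recorded. The box is bisected at $y=5$.

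In the second iteration, each half has $\ell(p,q[i,p_i])=5,6$ and $\ell(p[i,q_i],q)=1,6$ for $i=0,1$. These values are below $\varepsilon$, so the reduction changes nothing. Both halves have $\mathrm{LB}=1>0$, and the algorithm stops with $x_0^*=12$.

However, $x=(5.5,0)$ has $\bar F(x)=6.5<\varepsilon$, while $x_0+\eta=11.5<x_0^*$. Thus $x^*$ is not $(\varepsilon,\eta)$-optimal.

Multiplying the data $1$, $11$, $10$ in the numerators and the constraint, together with $\varepsilon$ and $\eta$, by any $\sigma>0$ gives the same run to scale. The failure therefore occurs for arbitrarily small tolerances. Corrections 3–5 of Remark 4.1 play no part in it. If the fraction $\gamma$ that imposes the cap in [1] is applied to all coordinates, as printed there, the first reduced box is $[2,6]\times[0,2]$ with $\mathrm{LB}=4$, and the output is the same.

The gap in [1] lies in the proof of its Theorem 3.1(ii)(b), where an inequality established on $\{\bar F\le0\}$ is asserted on the larger set $\{\bar F<\varepsilon\}$.

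## 6 Results and discussion

Once its misprints are corrected, the convergence of the algorithm of Shen and Lu follows from the inequalities (2.1) and (2.2) and a count along one path of the search tree. The published stopping test yields an $\varepsilon$-feasible point whose value is less than the true minimum plus $\eta$. The parameters of Theorem 4.2 yield the full conclusion stated in [1].

The proof of Theorem 4.1 remains valid if Step (4) is omitted, or if Step (3) selects any box with $\mathrm{LB}\le\theta$. The bound $2^H$ is exponential in $1/\eta$, and we do not claim that it is sharp.

## References

1. Shen, P.-P., Lu, T.: Regional division and reduction algorithm for minimizing the sum of linear fractional functions. J. Inequal. Appl. **2018**, 63 (2018)
2. Tuy, H.: Robust solution of nonconvex global optimization problems. J. Glob. Optim. **32**, 307–323 (2005)
3. Tuy, H.: Convex Analysis and Global Optimization, 2nd edn., Sect. 7.5. Springer, Cham (2016)
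4. Matthiesen, B., Jorswieck, E.A.: Efficient global optimal resource allocation in non-orthogonal interference networks. arXiv:1812.07253
5. Tuy, H., Al-Khayyal, F., Thach, P.T.: Monotonic optimization: branch and cut methods. In: Essays and Surveys in Global Optimization, pp. 39–78. Springer, New York (2005)
6. Matthiesen, B., Hellings, C., Jorswieck, E.A., Utschick, W.: Mixed monotonic programming for fast global optimization. arXiv:1910.07853
7. Zhang, B., Gao, Y., Liu, X., Huang, X.: A new global optimization method based on simplex branching for solving a class of non-convex QCQP problems. arXiv:2312.16216
8. Rashwan, A.: Refined outer-approximation algorithms for monotonic optimisation. arXiv:2608.13694
9. Charnes, A., Cooper, W.W.: Programming with linear fractional functionals. Nav. Res. Logist. Q. **9**, 181–186 (1962)
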